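# Generalization of iterated algorithms without independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms which see a sample of size $n$ through a sequence of noisy, adaptively chosen averages. The observations may be dependent, and the only assumption is a concentration inequality for the average of a fixed function. If averages of subgaussian functions concentrate as they do for independent data, then one run of $T$ steps at constant noise has generalization gap $O(\sqrt T/n+\sqrt{\ln(1/\delta)/n})$. It follows that $O((\sqrt T+\ln(1/\delta))/\alpha^2)$ observations suffice to answer $T$ adaptive statistical queries with accuracy $\alpha$. The form of the concentration inequality is decisive. At constant accuracy, the number of queries which the best mechanism can answer is of order $n^2$ under the subgaussian inequality, $n^{3/2}$ under Bernstein's inequality and, up to a factor $\ln\ln n$, $n\ln n$ under Hoeffding's inequality.

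## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be a sample with an arbitrary joint law, and let $\mu$ be the average of its marginals. The generalization gap of a function $h$ is
$$\Delta(h,\mathbf X)=\mu(h)-\frac1n\sum_{i=1}^n h(X_i).$$
Concentration inequalities bound this quantity when $h$ is fixed. Learning theory needs a bound when $h$ is produced from $\mathbf X$ by one run of a stochastic algorithm.

Maurer (2024) derived the second kind of bound from the first. A hypothesis drawn from a density proportional to $e^{H(h,\mathbf X)}$ generalizes, provided that the Hamiltonian $H(h,\mathbf X)$ concentrates for each fixed $h$. For the Gibbs algorithm $H$ is a sample average, so independence is used only through the concentration of fixed averages. That paper closes by proposing extensions to dependent data and to iterated algorithms such as Langevin dynamics. Together they raise a question: *does concentration for fixed functions suffice for an iterated algorithm to generalize as it would on independent data?*

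Suppose that the algorithm looks at $T$ adaptively chosen averages, each with noise of constant size. For independent data the gap is about $\sqrt T/n$, up to logarithms, so nearly $n^2$ steps are possible. This follows from differential privacy (Dwork et al. 2015, Bassily et al. 2016, Dagan and Kur 2022) or from related notions of stability (Feldman and Steinke 2018, Blanc 2023). The exponent is optimal (Steinke and Ullman 2015, following Hardt and Ullman 2014). Stability arguments replace or remove one observation, and they need the others to carry little information about it. Kontorovich et al. (2022) extend them to such weakly dependent data. Russo and Zou (2016) obtain the quadratic rate for jointly Gaussian statistics.

When only concentration is assumed, the known methods give $\sqrt{T/n}$ and stop at about $n$ steps (Bassily and Freund 2016). Rapoport et al. (2025) prove that this linear barrier is real for a restricted class of mechanisms.

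We show that the answer depends on which concentration inequality is assumed.

* If averages of subgaussian functions are subgaussian with the usual parameter, the rate $\sqrt T/n$ holds, with high probability for a single run (Theorem 3.5). No mixing or conditional independence is needed. The bound has no logarithmic factors, and it improves the bounds known to us for independent data.
* Bernstein's inequality supports order $n^{3/2}$ adaptive queries, and Hoeffding's inequality supports order $n\ln n$ (Theorem 3.6).
* No mechanism does better, apart from a possible factor $\ln\ln n$ in the case of Hoeffding's inequality (Theorem 3.7).

The first result cannot be obtained from privacy. Section 4.3 gives a sample which satisfies its assumption, and which a strongly private algorithm can nevertheless publish in full.

## 2 Notation and Preliminaries

The data space is $\mathcal X$, the law of $\mathbf X$ is $P$, and $\mu(f)=\int f\,d\mu$. All functions are measurable. The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|$. For vector valued $f$, the gap $\Delta(f,\mathbf x)$ is defined coordinatewise. The subgaussian parameter $\rho(f)$ is the least $\rho$ such that $\mu(e^{\lambda(f-\mu(f))})\le e^{\lambda^2\rho^2/2}$ for all real $\lambda$. By Hoeffding's lemma, $\rho(f)\le\|f\|$. The letters $c,C$ denote positive absolute constants.

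### 2.1 Concentrated samples

Let $N>0$, to be thought of as an effective sample size. We consider three conditions on $P$.
$$\ln\mathbb E\,e^{\Delta(f,\mathbf X)}\le \frac{\|f\|^2}{2N}\quad\text{for all bounded }f.\tag{H}$$
$$\ln\mathbb E\,e^{\Delta(f,\mathbf X)}\le \frac{\mu(f^2)}{N}\quad\text{whenever }\|f\|\le N.\tag{B}$$
$$\ln\mathbb E\,e^{\Delta(f,\mathbf X)}\le \frac{\rho(f)^2}{2N}\quad\text{whenever }\rho(f)<\infty.\tag{S}$$
These are the moment forms of Hoeffding's inequality, Bernstein's inequality and the inequality for subgaussian sums. Independent data satisfy all three with $N=n$. Each condition concerns one fixed function at a time, and none involves conditional laws. Dependent examples are given in Section 4.3.

### 2.2 Iterated algorithms

An *iterated algorithm* runs for $T$ rounds. In round $t$ it uses the earlier answers to choose a query $f_t:\mathcal X\to\mathbb R^{d_t}$ with $|f_t|\le1$. It then receives
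$$Y_t=\frac1n\sum_{i=1}^n f_t(X_i)+\xi_t ,$$
where $\xi_t$ is fresh noise of one of two types.

* *Gaussian noise* has law $\mathcal N(0,\sigma_t^2\mathrm{Id})$, in any dimension. We put $J_t=1/\sigma_t^2$.
* *Bounded noise* is scalar, with density $\frac{15}{16\sigma_t}(1-s^2/\sigma_t^2)^2$ on $[-\sigma_t,\sigma_t]$. We put $J_t=10/\sigma_t^2$, its Fisher information.

The types and widths are fixed in advance, and $I=\sum_tJ_t$. The law of the transcript $\mathbf Y=(Y_1,\dots,Y_T)$ given $\mathbf X=\mathbf x$ is $Q_{\mathbf x}$. The output is any real function $h_{\mathbf Y}$ on $\mathcal X$ determined by the transcript. Queries and output may depend on $P$. Internal randomness is handled by conditioning on it.

A scalar query is called a *statistical query*. The error of the answers to such queries is
$$\mathrm{Err}=\max_{t\le T}|Y_t-\mu(f_t)|.$$
Let $h_{\mathbf Y}$ be the query attaining this maximum, multiplied by the sign of $\mu(f_t)-Y_t$. For bounded noise of width $\sigma$ we then have
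$$\mathrm{Err}\le\sigma+\Delta(h_{\mathbf Y},\mathbf X),\qquad \|h_{\mathbf Y}\|\le1.\tag{1}$$

## 3 Main results

A *potential with constant* $\kappa$ is a convex real function $\Lambda$ on the bounded functions on $\mathcal X$, with $\Lambda(0)=0$, such that
$$\mathbb E\,\Lambda\Big(g+\sum_k\epsilon_kf_k\Big)\le\Lambda(g)+\kappa\Big\|\sum_kf_k^2\Big\|\tag{2}$$
for all bounded $g,f_1,\dots,f_d$. Here the $\epsilon_k$ are independent uniform signs. The potentials we use are explicit, and the constructions below are measurable for them.

The next proposition bounds the Hamiltonian of the whole transcript by a single sample average, as if it came from a Gibbs algorithm. It uses no assumption on $P$.

**Proposition 3.1.** *Let $\Lambda$ be a potential with constant $\kappa$. For every iterated algorithm there are a probability measure $\pi$ on transcripts and bounded functions $g_t$ on $\mathcal X$, determined by $y_1,\dots,y_t$, such that for all $\mathbf x$ and $t$*
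$$\frac{dQ^t_{\mathbf x}}{d\pi^t}(y_1,\dots,y_t)\le\exp\big(\Delta(g_t,\mathbf x)-\Lambda(g_t)+3\kappa I\big).$$
*The superscript $t$ denotes the law of the first $t$ answers. Neither $\pi$ nor $g_t$ depends on $\mathbf x$.*

The proof uses one lemma for each type of noise. Both are proved in Appendix A.

**Lemma 3.2.** *Let $q$ be the density of bounded noise with Fisher information $J$, and let $\kappa>0$. There are an even probability density $r$ and an odd function $z$, with $\kappa z^2\le1$ and $\int z^2r\le3J$, such that for all $s,\theta\in\mathbb R$*
$$q(s-\theta)\le e^{3\kappa J}\,r(s)\,e^{\theta z(s)-\kappa z(s)^2}.$$

**Lemma 3.3.** *Let $q$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$ on $\mathbb R^d$. Let $\varphi$ be convex with Lipschitz gradient, $\varphi(0)=0$ and $\operatorname{tr}\nabla^2\varphi\le2\kappa$ almost everywhere. There are a probability density $r$ and a map $z:\mathbb R^d\to\mathbb R^d$ such that for all $s,\theta$*
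$$q(s-\theta)\le e^{2\kappa/\sigma^2}\,r(s)\,e^{\langle\theta,z(s)\rangle-\varphi(z(s))}.$$

*Proof of Proposition 3.1.* We construct $\pi$ round by round, starting from $g_0=0$. Fix $y_1,\dots,y_{t-1}$ and put
$$\varphi(z)=\Lambda(g_{t-1}-\langle z,f_t\rangle)-\Lambda(g_{t-1}),\qquad\theta=-\Delta(f_t,\mathbf x).$$
Under $Q_{\mathbf x}$ the variable $s=y_t-\mu(f_t)$ has conditional density $q(s-\theta)$.

The function $\varphi$ is convex. By (2) with one summand, $\varphi(z)-\kappa|z|^2$ is concave, so $\varphi$ has a Lipschitz gradient. Applying (2) to small multiples of the coordinates of $f_t$ gives $\operatorname{tr}\nabla^2\varphi\le2\kappa$ wherever $\varphi$ is twice differentiable.

There are therefore a density $r_t$ and a map $z_t$, not depending on $\theta$, with
$$q(s-\theta)\le e^{3\kappa J_t}\,r_t(s)\,e^{\langle\theta,z_t(s)\rangle-\varphi(z_t(s))}.\tag{3}$$
For Gaussian noise this is Lemma 3.3. For bounded noise let $p=\varphi'(0)$, so that $\varphi(z)\le pz+\kappa z^2$. Lemma 3.2, applied to $s-p$ and $\theta-p$, gives (3) with $r_t(s)=r(s-p)$ and $z_t(s)=z(s-p)$.

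Let $s$ have conditional density $r_t$ under $\pi$, and set $g_t=g_{t-1}-\langle z_t(s),f_t\rangle$. The last exponent in (3) is then the increment of $\Delta(g_t,\mathbf x)-\Lambda(g_t)$. Multiplying over the rounds completes the proof. $\square$

The measure $\pi$ predicts each answer from the earlier ones, and $3\kappa I$ bounds its regret. The use of smooth potentials to bound regret is standard in online learning and is closely tied to martingale type (Pisier 1975, Rakhlin and Sridharan 2017). Lugosi and Neu (2023) give a different passage from regret to generalization, for independent data.

### 3.1 Subgaussian samples

To use (S) we need a potential which dominates $\rho^2$. For bounded $g$ define
$$U(g)=\inf_{v>0}\ v\,\mu\big(e^{g^2/v}\big).$$

**Lemma 3.4.** *$U$ is a potential with constant $9$, and $\rho(g)^2\le\frac52U(g)$.*

*Proof.* The function $(u,v)\mapsto ve^{u/v}$ is jointly convex and increasing in $u$. So $ve^{g^2/v}$ is jointly convex in $(g,v)$, and $U$ is convex. Clearly $U(0)=0$.

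Let $D=\sum_k\epsilon_kf_k$ and $a^2=\|\sum_kf_k^2\|$. Given $v>0$, put $w=v+2a^2$ and $v'=v+4a^2$. With $\gamma$ standard normal, $e^{s^2/v'}=\mathbb E\,e^{\gamma s\sqrt{2/v'}}$. At every point of $\mathcal X$ we have $\mathbb E\,e^{\lambda D}\le e^{\lambda^2a^2/2}$, and hence
$$\mathbb E\,e^{(g+D)^2/v'}\le\mathbb E\exp\Big(\gamma g\sqrt{2/v'}+\gamma^2a^2/v'\Big)=\sqrt{v'/w}\;e^{g^2/w}.$$
Since $(v'/w)^{3/2}\le e^{3a^2/w}$, convexity of the exponential gives
$$v'\,\mathbb E\,e^{(g+D)^2/v'}\le w\exp\Big(\frac vw\cdot\frac{g^2}v+\frac{2a^2}w\cdot\frac32\Big)\le ve^{g^2/v}+2e^{3/2}a^2 .$$
Integrate with respect to $\mu$ and take the infimum over $v$. As $2e^{3/2}<9$, this proves (2).

For the second claim fix $v$ and let $A=\mu(e^{g^2/v})\ge1$. By scaling we may assume $vA=1$, and we must show $\rho(g)^2\le5/2$. Jensen's inequality gives $\mu(e^{g^2})\le A^{1/A}\le e^{1/e}$, and so $\mu(g^2)\le1/e$. For $|\lambda|\le1$, the inequality $e^s\le s+e^{s^2}$ yields
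$$\ln\mu(e^{\lambda g})\le\lambda\mu(g)+e^{\lambda^2/e}-1\le\lambda\mu(g)+\lambda^2/2 .$$
For $|\lambda|\ge1$, the inequality $\lambda g\le\lambda^2/4+g^2$ yields
$$\ln\mu(e^{\lambda(g-\mu(g))})\le\lambda^2/4+1/e+|\lambda|/\sqrt e\le5\lambda^2/4.\qquad\square$$

**Theorem 3.5.** *Assume (S). Every iterated algorithm satisfies the following.*

*(i) For every real function $F$ of transcript and sample,*
$$\ln\mathbb E\,e^{F(\mathbf Y,\mathbf X)}\le\frac{68\,I}{N}+\frac12\sup_{\mathbf y}\ln\mathbb E\,e^{2F(\mathbf y,\mathbf X)}.$$

*(ii) For $\delta\in(0,1)$, with probability at least $1-\delta$ in the sample and the run, the output $h=h_{\mathbf Y}$ satisfies*
$$\Delta(h,\mathbf X)\le2\rho(h)\sqrt{\frac{68\,I}{N^2}+\frac{\ln(1/\delta)}N}.$$

*Proof.* (i) Take $\Lambda=5U/(2N)$, which has constant $\kappa=45/(2N)$. By (S) and Lemma 3.4, every bounded $g$ satisfies $\mathbb E\,e^{2\Delta(g,\mathbf X)-2\Lambda(g)}\le1$. Proposition 3.1 and the Cauchy–Schwarz inequality in $\mathbf X$ give
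$$\mathbb E\,e^{F(\mathbf Y,\mathbf X)}\le e^{3\kappa I}\int\mathbb E\,e^{F(\mathbf y,\mathbf X)+\Delta(g_T,\mathbf X)-\Lambda(g_T)}\,d\pi(\mathbf y)\le e^{3\kappa I}\sup_{\mathbf y}\big(\mathbb E\,e^{2F(\mathbf y,\mathbf X)}\big)^{1/2}.$$

(ii) Let $b=68I/N+\ln(1/\delta)$. Where $0<\rho(h_{\mathbf y})<\infty$, put
$$F(\mathbf y,\mathbf x)=\frac{\sqrt{Nb}}{\rho(h_{\mathbf y})}\,\Delta(h_{\mathbf y},\mathbf x)-b .$$
Elsewhere the claim is trivial and we put $F=0$. By (S), $\mathbb E\,e^{2F(\mathbf y,\mathbf X)}\le1$. Part (i) and Markov's inequality give $F\le b$ with probability at least $1-\delta$. $\square$

The Cauchy–Schwarz step and the scaling by $\rho(h)$ follow the proof of Theorem 3.8 (ii) in Maurer (2024), whose conclusion has the same form for a single Gibbs draw.

### 3.2 Hoeffding and Bernstein samples

**Theorem 3.6.** *Let $T$ statistical queries be answered with bounded noise of width $\sigma$.*

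*(i) Under (H), with probability at least $1-\delta$,*
$$\mathrm{Err}\le\sigma+2\sqrt{\frac{\ln(2T/\delta)}N}\,\exp\Big(\frac{60\,T}{N\sigma^2}\Big).$$

*(ii) Under (B), if $N\ge7$ and $T\le\sigma^2N^{3/2}/1400$, then $\mathrm{Err}\le\sigma+2N^{-1/4}$ with probability at least $1-3T\sqrt n\,e^{-\sqrt N/12}$.*

*Proof.* Let $J=10/\sigma^2$. In each part we choose a reference law $\pi$ on transcripts. We write $\Pr_0$ and $\mathbb E_0$ for $P\times\pi$, under which sample and transcript are independent.

(i) Set
$$a_1^2=\frac4N\ln\frac{2T}\delta,\qquad a_t^2=a_1^2\Big(1+\frac{12J}N\Big)^{t-1}.$$
Under $\pi$, let $y_t-\mu(f_t)$ have the density of Lemma 3.2 with $\kappa=a_t^2$. Let $L_t=dQ^t_{\mathbf X}/d\pi^t$, and let $G_t$ be the event that $|\Delta(f_s,\mathbf X)|\le a_s$ for all $s\le t$. This event is determined before the $t$-th answer.

If $|\theta|\le a_t$, then by Lemma 3.2 and symmetry,
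$$\int\frac{q(s-\theta)^2}{r(s)}\,ds\le e^{6Ja_t^2}\int\cosh(2\theta z)\,e^{-2a_t^2z^2}\,r\le e^{6Ja_t^2}.$$
By induction,
$$\mathbb E_0\big[L_{t-1}^21_{G_{t-1}}\big]\le\exp\Big(6J\sum_{s<t}a_s^2\Big)=e^{N(a_t^2-a_1^2)/2}.$$
By (H), $\Pr_0\{|\Delta(f_t,\mathbf X)|>a_t\}\le2e^{-Na_t^2/2}$. Cauchy–Schwarz now gives
$$\Pr(G_{t-1}\setminus G_t)^2\le2e^{-Na_1^2/2}\le(\delta/T)^2 .$$
So $G_T$ has probability at least $1-\delta$. On $G_T$ we have $\mathrm{Err}\le\sigma+a_T\le\sigma+a_1e^{6JT/N}$.

(ii) Apply Proposition 3.1 to $\Lambda(g)=\kappa\mu(g^2)$ with $\kappa=5/(2N)$. By assumption, $b:=3\kappa I\le\sqrt N/18$. Let $M_t=\max_i|g_t(X_i)|$.

Let $\bar g$ be $g$ clipped to $[-N/2,N/2]$, so that $|g-\bar g|\le g^2/(2N)$. If $\max_i|g(X_i)|\le N/2$, then
$$\Delta(g,\mathbf X)\le\Delta(\bar g,\mathbf X)+\frac{\mu(g^2)}{2N}.$$
Applying (B) to $2\bar g_t$ therefore gives $\mathbb E_0[1\{M_t\le N/2\}\,e^{2\Delta(g_t,\mathbf X)-2\Lambda(g_t)}]\le1$. By Cauchy–Schwarz, every event $E$ determined by $\mathbf X$ and the first $t$ answers satisfies
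$$\Pr(E\cap\{M_t\le N/2\})\le e^b\,\Pr\nolimits_0(E)^{1/2}.\tag{4}$$

Under $\pi$ the coefficients $z_t$ are independent and symmetric, with $\kappa z_t^2\le1$ and $\mathbb E_0\cosh(\sqrt\kappa z_t)\le1+3\kappa J$. Hence $\mathbb E_0\,e^{\pm\sqrt\kappa g_t(x)}\le e^b$ for each $x$, and
$$\Pr\nolimits_0\{M_t>N/4\}\le2n\,e^{b-\sqrt N/3}.$$
In one round $M_t$ changes by at most $\kappa^{-1/2}\le N/4$. So $M_T>N/2$ forces $N/4<M_t\le N/2$ for some $t$, and (4) gives
$$\Pr\{M_T>N/2\}\le T\sqrt{2n}\,e^{3b/2-\sqrt N/6}\le T\sqrt{2n}\,e^{-\sqrt N/12}.$$

Finally, take $h_{\mathbf Y}$ from (1). Condition (B) for $N^{3/4}h_{\mathbf y}$ gives $\Pr_0\{\Delta(h_{\mathbf Y},\mathbf X)>2N^{-1/4}\}\le e^{-\sqrt N}$. By (4), this event adds at most $e^{-\sqrt N/12}$ to the probability of failure. $\square$

### 3.3 Lower bounds

A *mechanism* is any randomized procedure which receives $\mathbf X$ and then answers statistical queries one at a time. It sees each query as a function on $\mathcal X$ and has unlimited computing power, but it is not told $P$. The queries are chosen by an *analyst*, who may know $P$.

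**Theorem 3.7.** *Let $n$ be a sufficiently large power of $4$. In each of the cases*
$$\text{(H) with }T=\lceil Cn\ln n\,\ln\ln n\rceil,\qquad\text{(B) with }T=\lceil Cn^{3/2}\rceil,$$
*there is a finite set $\mathcal X$ with the following property. For every mechanism there are a law $P$ on $\mathcal X^n$, satisfying the condition with $N=cn$, and an analyst asking at most $T$ queries, such that*
$$\Pr\{\mathrm{Err}>2^{-13}\}\ge1/3 .$$

The proof is in Appendix B. Each observation contains a large table. At a few special positions, groups of observations share the same entry. If each fixed position is special with probability at most $e^{-K}$, then (H) permits groups of size about $\sqrt{nK}$, and (B) permits groups of size about $K$.

An analyst who knows one special position can use a group of size $s$ to find a position of rarity $e^{-2K}$ in about $K(n/s)^2$ queries. Under (H) each doubling of $K$ thus costs about $n$ queries. Under (B) it costs $n^2/K$, while the first level $K$ can be reached directly with $nK$ queries. These two costs balance at $K=\sqrt n$.

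## 4 Applications

### 4.1 Adaptive statistical queries

Combine Theorem 3.5 (ii) with (1), taking $\sigma=\alpha/2$.

**Corollary 4.1.** *Assume (S) with*
$$N\ge\frac{300\sqrt T+32\ln(1/\delta)}{\alpha^2}.$$
*Then bounded noise of width $\alpha/2$ answers $T$ adaptive statistical queries with $\mathrm{Err}\le\alpha$, with probability at least $1-\delta$.*

For independent data the best previous bound known to us is of order $\sqrt{T\ln(1/(\alpha\delta))}/\alpha^2$. It is due to Dagan and Kur (2022), who also use bounded noise. In Corollary 4.1 the cost of confidence is additive, and of the same order as for one fixed query.

Now fix $0<\alpha\le2^{-13}$ and a sufficiently small $c$. For each condition, let $T^*(n)$ be the largest $T$ for which every finite data space admits a mechanism with $\Pr\{\mathrm{Err}>\alpha\}\le1/4$, against all analysts and all laws satisfying the condition with $N=cn$.

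**Corollary 4.2.** *As $n\to\infty$ through powers of $4$, the following bounds hold up to factors depending only on $\alpha$ and $c$.*

| Condition | $T^*(n)$ is at least | $T^*(n)$ is at most |
|---|---|---|
| Hoeffding (H) | $n\ln n$ | $n\ln n\,\ln\ln n$ |
| Bernstein (B) | $n^{3/2}$ | $n^{3/2}$ |
| Subgaussian (S) | $n^2$ | $n^2$ |

*Proof.* The middle column follows from Theorem 3.6 with $\sigma=\alpha/2$ and from Corollary 4.1. The first two entries of the last column follow from Theorem 3.7. The third is the theorem of Steinke and Ullman (2015) that, on a large finite domain, no mechanism given $n$ iid observations accurately answers $Cn^2$ adaptive queries. $\square$

The first row establishes the barrier of Rapoport et al. (2025), up to logarithms, for all mechanisms. The other rows show how it is overcome.

### 4.2 Noisy gradient descent

Let $\ell(w,x)$ be a training loss with $|\nabla_w\ell|\le G$, and let $R$ be a regularizer. From a data-independent start, run
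$$w_t=w_{t-1}-\eta_t\Big(\frac1n\sum_i\nabla\ell(w_{t-1},X_i)+\nabla R(w_{t-1})\Big)+\sqrt{2\eta_t/\beta}\;\gamma_t ,$$
where the $\gamma_t$ are standard Gaussian vectors. This is an iterated algorithm with $f_t=\nabla\ell(w_{t-1},\cdot)/G$ and $J_t=\beta\eta_tG^2/2$.

Put $\tau=\sum_t\eta_t$. Under (S), any test loss $h:\mathcal X\to[0,1]$ selected from the path satisfies, with probability at least $1-\delta$,
$$\Delta(h,\mathbf X)\le\frac{6G\sqrt{\beta\tau}}N+\sqrt{\frac{\ln(1/\delta)}N}.$$
There is no dependence on dimension or convexity. Mou et al. (2018) obtained the order of the first term in expectation, for independent data. Lampert et al. (2026) give max-information bounds for private gradient descent. The bound above is for full batches and holds for a single run on dependent data.

### 4.3 Dependent samples

Suppose that for some $k\ge1$ and all nonnegative functions $F_i$,
$$\mathbb E\prod_iF_i(X_i)\le\prod_i\big(\mathbb E\,F_i(X_i)^k\big)^{1/k}.\tag{5}$$
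With $N=n/k$, concavity of the logarithm gives $\ln\mathbb E\,e^{\Delta(f,\mathbf X)}\le N\ln\mu(e^{(\mu(f)-f)/N})$, which implies (S). Here one may also use $\Lambda(g)=\frac N2\ln\mu(e^{2(\mu(g)-g)/N})$. By Jensen's inequality it is a potential with constant $1/N$, so the number $68$ in Theorem 3.5 improves to $3$.

Inequality (5) holds in the following cases.

* The $X_i$ are functions of independent variables, each of which enters at most $k$ of the $X_i$ (Finner 1992).
* Each $X_i$ is a function of a standard Gaussian vector $Z_i$, and $(Z_1,\dots,Z_n)$ is jointly Gaussian with covariance at most $k\,\mathrm{Id}$ (Chen, Dafnis and Paouris 2015). This covers stationary Gaussian sequences with bounded spectral density. Among them are band-limited sequences, whose past determines their future.
* The sample is a stationary Markov chain whose kernel is a contraction from $L^p(\mu)$ to $L^q(\mu)$, where $1\le p<q$. Repeated use of Hölder's inequality gives (5) with $1/k=1/p-1/q$.

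**Privacy does not explain Theorem 3.5.** Let $n$ be even and let $p\in[2n,4n]$ be prime. Put $X_i=(i,R(i))$, where $R$ is a uniformly random polynomial of degree less than $n/2$ over $\mathbb F_p$. Each half of the sample is independent, so (5) holds with $k=2$. By Corollary 4.1 this sample supports order $n^2$ queries.

Two possible samples differ in more than $n/2$ places. Define a vector $A(\mathbf x)$ with one coordinate $(n/4-d(\mathbf x,\mathbf x'))_+$ for each of the $p^{n/2}$ possible samples $\mathbf x'$, where $d$ is Hamming distance. At most one coordinate is nonzero, so changing one observation moves $A$ by at most $\sqrt2$.

Now add Gaussian noise of width $c\sqrt{n/\ln n}$. With probability tending to one, all noise coordinates are below $n/8$ in absolute value, and the largest coordinate reveals the sample. The indicator of the complement of the sample then has gap $1-1/p$. Yet the ratio of sensitivity to noise is $O(\sqrt{\ln n/n})$. This algorithm has the same Gaussian privacy guarantee as $O(n\ln n)$ statistical queries answered with constant noise.

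## 5 Conclusion and future directions

The transcript of an iterated algorithm is dominated by a Hamiltonian which is a single sample average. Concentration of fixed averages therefore controls the algorithm. The three classical inequalities lead to the exponents $1$, $3/2$ and $2$, and each exponent is optimal.

The factor $\ln\ln n$ under (H) remains open, as does the optimal dependence on $\alpha$ in Corollary 4.1. Our lower bounds use very large data spaces, and better mechanisms may exist on small ones. We also do not know the exponent for samples which satisfy McDiarmid's inequality for all functions with bounded differences.

## A Remaining proofs of the upper bounds

### A.1 Proof of Lemma 3.2

Write $q=e^{-V}$. The function $V$ is even and convex, and $V'$ maps $(-\sigma,\sigma)$ onto $\mathbb R$. Let $M=\kappa^{-1/2}$ and define $s_0$ by $V'(s_0)=M$. Let $W$ equal $V$ on $[-s_0,s_0]$ and follow the tangents of $V$ outside this interval. Put $z=W'$, so that $\kappa z^2\le1$. By convexity,
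$$V(s-\theta)\ge W(s-\theta)\ge W(s)-\theta z(s).\tag{6}$$
On the right tail,
$$\int_{s_0}^\infty z^2e^{-W}=Mq(s_0)=M\int_{s_0}^\sigma V'q\le\int_{s_0}^\sigma(V')^2q .$$
By symmetry it follows that $\int z^2e^{-W}\le J$.

Let $Z=\int e^{-W+\kappa z^2}\ge1$ and $r=e^{-W+\kappa z^2}/Z$. We have $e^{\kappa z^2}\le1+e\kappa z^2$ on $[-s_0,s_0]$, and $e^{\kappa z^2}=e\kappa z^2$ outside it. Thus $Z\le1+e\kappa J\le e^{3\kappa J}$ and $\int z^2r\le eJ$. Exponentiating (6) completes the proof. $\square$

### A.2 Proof of Lemma 3.3

The map $z\mapsto\sigma^2z+\nabla\varphi(z)$ is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection of $\mathbb R^d$. Let $z=z(s)$ be its inverse. Convexity gives $\langle z,\nabla\varphi(z)\rangle\ge\varphi(z)$, and so
$$-\frac{|s-\theta|^2}{2\sigma^2}\le\frac{\sigma^2|z|^2}2-\langle z,s-\theta\rangle\le\langle\theta,z\rangle-\varphi(z)-\frac{\sigma^2|z|^2}2 .$$
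This says that $q(s-\theta)\le q(\sigma^2z)\,e^{\langle\theta,z\rangle-\varphi(z)}$. By a change of variables,
$$\int q(\sigma^2z(s))\,ds=\int\sigma^{2d}q(\sigma^2z)\det\big(\mathrm{Id}+\sigma^{-2}\nabla^2\varphi(z)\big)\,dz\le e^{2\kappa/\sigma^2}.$$
Take $r(s)$ proportional to $q(\sigma^2z(s))$. $\square$

## B Proof of Theorem 3.7

The encryption step below comes from Hardt and Ullman (2014). The scores, and the device of switching off an observation with a large score, come from fingerprinting codes (Tardos 2008, Steinke and Ullman 2015). The new ingredient is the dependent sample on which they are used.

### B.1 Reduction to blind mechanisms

Call a mechanism *blind* if it sees only the vectors $(f_t(X_1),\dots,f_t(X_n))$. We will construct a finite set $\mathcal Y$, a random parameter $\omega$, laws $P_\omega$ on $\mathcal Y^n$, and an analyst with binary queries, such that:

* under every $P_\omega$ the observations are distinct and the required condition holds;
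* every blind mechanism has $\mathrm{Err}>2^{-13}$ with probability at least $1/3$, averaged over $\omega$.

This suffices. Let $\mathcal X=\mathcal Y\times\{0,1\}^T$. Draw a uniform permutation $\Pi$ of $\mathcal Y$ and independent uniform pads $c(y)\in\{0,1\}^T$ for $y\in\mathcal Y$. Embed each observation by $x\mapsto(\Pi x,c(\Pi x))$, and replace the $t$-th query by
$$\tilde f_t(y,c')=f_t(\Pi^{-1}y)\oplus c_t(y)\oplus c'_t .$$
For fixed $\Pi$ and $c$, the embedding preserves the values of the queries and the conditions (H) and (B).

A mechanism on $\mathcal X$ first sees uniformly random distinct labels with uniform pads. In round $t$ it learns the table $y\mapsto f_t(\Pi^{-1}y)\oplus c_t(y)$. At the labels of the sample, this table is determined by the values $f_t(X_i)$ and the known pads. At all other labels it consists of fresh fair bits. A blind mechanism can simulate this view, so the failure probability is again at least $1/3$. By averaging we can fix $\omega$, $\Pi$ and $c$.

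### B.2 The construction

**Parameters.** Let $\eta=2^{-10}$ and $s_j=2^{j-1}\sqrt n$, and define $\ell$ by $s_{\ell+1}=\eta n$.

* In case (H), put $K(s)=s^2/n$. Let every $r_j$ be the least power of two above $\eta^{-2}\ln(12\ell)$.
* In case (B), put $K(s)=24s$ and $r_j=2^{\lfloor j/2\rfloor}r_0$, where $r_0$ is a sufficiently large constant power of two.

In both cases
$$\sum_{j=1}^\ell e^{-2\eta^2r_j}\le\frac1{12}.\tag{7}$$
For stage $j\in\{1,\dots,\ell\}$, divide the $n$ indices into $m_j=nr_j/s_j$ consecutive *blocks* of size $s_j/r_j$. For large $n$ these sizes are nondecreasing powers of two, so the partitions are nested. Stage $j$ has length $T_j$ and threshold $u_j$, where
$$T_j=\Big\lceil\frac{288\,m_j^2\,(K(s_{j+1})+r_j)}{\eta\,r_j}\Big\rceil,\qquad u_j=\frac{T_j}{24m_j}\ge1 .$$
In case (B) there is also a stage $0$, with $m_0=n$ singleton blocks, $T_0=288\,nK(s_1)$ and $u_0=T_0/24-1$. In both cases a final stage $\ell+1$ has one round and one block $F=\{1,\dots,\eta n\}$.

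In case (H), $T_j\le C(nr_j+n^2r_j^2/s_j^2)$, so the total length is $O(n\ln n\ln\ln n)$. In case (B), $T_j\le Cn^2r_j/s_j$ for $1\le j\le\ell$, so the total length is $O(n^{3/2})$. In every stage $j\le\ell$ we also have $m_j/T_j\le n^{-1/2}$.

**Tapes and scores.** By Gauss quadrature there is a finitely supported probability measure $\nu$ on $[0,1]$ with the same moments as the uniform law up to order $n+1$.

A *tape* of stage $j\le\ell$ is an array of bits $w=(w_{t,p})$, indexed by $t\le T_j$ and $p\in\operatorname{supp}\nu$. In a *random tape* the bits are independent, and $w_{t,p}$ has mean $p$. A tape of the final stage is a single bit, which is fair in a random tape.

A *record* of stage $j$ is a sequence $\tau=(p_t,a_t)_{t\le T_j}$ with $p_t\in\operatorname{supp}\nu$ and $a_t\in\{0,1\}$. It assigns to a tape the scores
$$S_0=0,\qquad S_t=S_{t-1}+a_t\,(w_{t,p_t}-p_t)\,1\{S_{t-1}<u_j\}.$$
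The final score $S(w,\tau)$ is less than $u_j+1$. We say that $\tau$ *catches* $w$ if $S(w,\tau)\ge u_j$. A *key* of stage $j$ is a list of records, one for each earlier stage.

**Special blocks.** Declare $F$ special with probability $1/2$. Then, for $j=\ell,\dots,1$, choose $r_j$ special blocks of stage $j$ uniformly among the blocks disjoint from $F$ and from all special blocks already chosen. The remaining blocks of stages $1,\dots,\ell+1$ are *ordinary*. Stage $j$ has at most $s_j$ special indices, and no index is special in two stages.

Independently of these choices, draw a random *block tape* for every stage, every key of that stage and every block. The parameter $\omega$ consists of the special blocks and the block tapes of all ordinary blocks. The tapes of stage $0$ and of the special blocks remain random under $P_\omega$.

**Valid keys.** For $1\le j\le\ell$, the key $(k,\tau)$ of stage $j+1$ is *valid* if $\tau$ catches the block tapes at key $k$ of at least $\eta r_j$ special blocks of stage $j$.

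In case (H), the only key of stage $1$ is empty, and it is valid. In case (B), let $W_i$ be the tape of index $i$ in stage $0$. A key $\tau$ of stage $1$ is then valid if $\sum_iS(W_i,\tau)\ge T_0/12$. In case (H) we regard the $W_i$ as constants.

**The sample.** The observation $X_i$ consists of the index $i$, the tape $W_i$, and one tape for every stage $j\ge1$ and every key $k$ of that stage. This last tape is the block tape at $k$ of the block containing $i$, with one exception. If that block is special and $k$ is not valid, it is a fresh independent random tape. Indices outside $F$ carry zeros in the final stage. This defines $\mathcal Y$ and $P_\omega$.

### B.3 The sample is concentrated

Throughout this subsection $\omega$ is fixed.

**Lemma B.1.** *For every key $k$ of a stage $j\ge1$ and every index $i$,*
$$\Pr\{k\text{ is valid}\mid W_i\}\le e^{1-K(s_j)}.$$

*Proof.* For a fixed record, the scores of a random tape form a martingale whose increments lie in intervals of length at most one. By the Azuma–Hoeffding inequality, a record of stage $j\ge1$ catches a random tape with probability at most
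$$e^{-2u_j^2/T_j}\le\exp\Big(-\frac{K(s_{j+1})+r_j}{\eta r_j}\Big).$$
A union bound over the at most $2^{r_j}$ sets of special blocks proves the claim for stage $j+1$.

For stage $1$ in case (H), the bound equals $1$. In case (B), $S(W_i,\tau)<T_0/24$, so validity requires the other scores to sum to at least $T_0/24$. This has probability at most $e^{-T_0/(288n)}=e^{-K(s_1)}$. $\square$

Let $\mathcal G$ be generated by all block tapes, including the $W_i$. Given $\mathcal G$, the observations are independent. For $\|f\|\le1/2$ write
$$A_i=\mathbb E[f(X_i)\mid W_i]-\mathbb Ef(X_i),\qquad D_i=\mathbb E[f(X_i)\mid\mathcal G]-\mathbb E[f(X_i)\mid W_i].$$
Put $A=\sum_iA_i$, $D=\sum_iD_i$ and $v=n\mu(f^2)$. Both $A$ and $D$ are centered.

**Lemma B.2.** *For $q\ge2$,*
$$(\mathbb E|D|^q)^{1/q}\le2\,(e\min\{v,1\})^{1/q}\int_0^\infty e^{-K(s)/q}\,ds .$$

*Proof.* If $i$ is special in no stage, then $D_i=0$. Suppose that $i$ is special in stage $j$. Then $X_i$ is determined by $W_i$ and its table of tapes for stage $j$. The set $V$ of valid keys of stage $j$ is determined by the block tapes of earlier stages. Given those tapes, the table consists of independent random tapes.

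Fix $W_i$, and let $f(X_i)=\sum_\Gamma f_\Gamma$ be the orthogonal Hoeffding decomposition with respect to the entries of the table. Here $\Gamma$ ranges over sets of keys. Conditioning on $\mathcal G$ fixes the entries in $V$ and integrates out the others, so
$$D_i=\sum_{\emptyset\ne\Gamma\subseteq V}f_\Gamma .$$
By orthogonality and Lemma B.1,
$$\mathbb E[D_i^2\mid W_i]=\sum_{\Gamma\ne\emptyset}\mathbb E[f_\Gamma^2\mid W_i]\,\Pr\{\Gamma\subseteq V\mid W_i\}\le e^{1-K(s_j)}\,\mathbb E[f(X_i)^2\mid W_i].$$
Since $|D_i|\le1$ and $\mathbb Ef(X_i)^2\le\min\{v,1\}$, we get $\mathbb E|D_i|^q\le e^{1-K(s_j)}\min\{v,1\}$. Now use Minkowski's inequality and
$$s_je^{-K(s_j)/q}\le2\int_{s_j/2}^{s_j}e^{-K(s)/q}\,ds.\qquad\square$$

*Case (H).* Here $A=0$, and Lemma B.2 gives $(\mathbb E|D|^q)^{1/q}\le C\sqrt{nq}$. So $D$ is subgaussian with parameter $C\sqrt n$. By Hoeffding's lemma, the remainder $\sum_i(f(X_i)-\mathbb E[f(X_i)\mid\mathcal G])$ is conditionally subgaussian with parameter $\sqrt n/2$. Thus $n\Delta(f,\mathbf X)$ is subgaussian with parameter $C\sqrt n$. Scaling gives (H) with $N=cn$.

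*Case (B).* Let $\|g\|\le1/4$ and take $f=e^g-1$. Then $\|f\|\le1/2$, $f\le g+g^2$ and $v\le2n\mu(g^2)$. The $A_i$ are independent and bounded by $1$, so $\mathbb E\,e^{2A}\le e^{8v}$. Lemma B.2 gives $\mathbb E|D|^q\le ev(q/12)^q$, and hence
$$\mathbb E\,e^{2D}\le1+ev\sum_{q\ge2}(e/6)^q\le e^{2v}.$$
By conditional independence and Cauchy–Schwarz,
$$\mathbb E\,e^{\sum_ig(X_i)}=\mathbb E\prod_i\big(1+\mathbb E[f(X_i)\mid\mathcal G]\big)\le e^{n\mu(f)}\,\mathbb E\,e^{A+D}\le e^{n\mu(g)+11n\mu(g^2)}.$$
After rescaling $g$ by the factor $-n$, this gives (B) with $N=n/11$.

### B.4 The attack

The analyst goes through the stages in order. The current key consists of the records produced so far. In round $t$ of stage $j\le\ell$, the analyst draws $p_t\sim\nu$ and asks
$$f(x)=w_{t,p_t}\,1\{S_{t-1}<u_j\}.$$
Here $w$ is the tape of $x$ at the current key, and $S_{t-1}$ is its score on the rounds already played in this stage. On receiving $y_t$, the analyst sets $a_t=1\{y_t>1/2\}$. The last query returns the final-stage bit of $x$ at the current key.

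We couple the real run with an *ideal run*. In the ideal run the blind mechanism is shown the values it would see if every observation carried its block tapes at all keys. This run is independent of the choice of special blocks. The two runs agree as long as the keys reached are valid.

**Lemma B.3.** *Consider stage $j\le\ell$ of the ideal run. Let $\bar w_t$ be the average of $w_{t,p_t}$ over the $m_j$ block tapes at the current key. Outside an event of probability at most $C/\sqrt n$, the inequalities*
$$|y_t-p_t|\le6\eta+|\bar w_t-p_t|\quad\text{for all }t\le T_j\tag{8}$$
*imply that the final scores of these tapes sum to at least $T_j/12$.*

*Proof.* Condition on the earlier rounds and on the mechanism's coins. Call a block active if its score is below $u_j$. Given $p_t=p$, the active bits $B_l$ are independent with mean $p$, and $a_t$ is a function of these bits. So $\psi(p)=\mathbb E[a_t\mid p_t=p]$ is a polynomial of degree at most $n$. Differentiating the product measure gives
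$$\mathbb E\Big[a_t\sum_l(B_l-p)\,\Big|\,p_t=p\Big]=p(1-p)\psi'(p).$$
Integration by parts and the choice of $\nu$ give $\int p(1-p)\psi'\,d\nu=\int(2p-1)\psi\,d\nu$. The sum of the final scores therefore equals
$$\sum_t(2p_t-1)a_t+M,$$
where $M$ is a sum of martingale differences with $\mathbb EM^2\le T_j(m_j/4+1)$.

If $a_t\ne1\{p_t>1/2\}$, then $1/2$ lies between $y_t$ and $p_t$. Hence $(2p_t-1)a_t\ge(2p_t-1)_+-2|y_t-p_t|$ in every round. Under (8) this is at least
$$\zeta_t=(2p_t-1)_+-2|\bar w_t-p_t|-12\eta .$$
The $\zeta_t$ are bounded and iid. Since $\mathbb E(2p_t-1)=0$, we have $\mathbb E(2p_t-1)_+\ge\frac12\mathbb E(2p_t-1)^2=\frac16$. As $m_j\ge2/\eta$,
$$\mathbb E\zeta_t\ge\tfrac16-m_j^{-1/2}-12\eta\ge\tfrac18 .$$
By Chebyshev's inequality, $\sum_t\zeta_t+M\ge T_j/12$ except with probability $Cm_j/T_j\le C/\sqrt n$. $\square$

Call stage $j\in\{1,\dots,\ell\}$ of the ideal run *faithful* if every answer is within $2\eta$ of the average of the values shown. Call stage $0$ faithful if $|y_t-p_t|\le2\eta$ in every round. We claim that, with probability at least $5/6$,
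$$\text{every faithful stage ends with a valid key.}\tag{9}$$

Discard the exceptional events of Lemma B.3, whose total probability is $O(\ln n/\sqrt n)$. For stage $0$ the lemma gives (9) directly.

Let stage $j\ge1$ be faithful, and suppose that fewer than $4\eta m_j$ of its blocks are caught. The average of the values shown is then always within $4\eta$ of $\bar w_t$, so (8) holds. The scores must sum to at least $T_j/12$. But their sum is less than $m_j(u_j+1)\le T_j/12$, a contradiction. So at least $4\eta m_j$ blocks are caught.

Condition on the ideal run and on the special blocks of later stages. Fewer than $2\eta m_j$ blocks are excluded from the choice of special blocks in stage $j$. Thus at least a fraction $2\eta$ of the eligible blocks are caught. By Hoeffding's inequality for sampling without replacement, at least $\eta r_j$ special blocks are caught, except with probability $e^{-2\eta^2r_j}$. With (7), this proves the claim for large $n$.

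Now suppose that (9) holds and that all real answers before the last have error at most $2^{-13}=\eta/8$. For a query of stage $0$,
$$|\mu(f)-p_t|\le e^{-2u_0^2/T_0}\le\eta .$$
For a query of stage $j\in\{1,\dots,\ell\}$, the values at ordinary indices are fixed by $\omega$. Hence $\mu(f)$ differs from the sample average by at most $s_j/n\le\eta$. By induction over the stages, every stage is faithful, every key reached is valid, and the two runs agree to the end.

Let $w$ be the block tape of $F$ at the last key. The last query has mean $\eta/2$ if $F$ is special, and mean $\eta w$ if $F$ is ordinary. These numbers differ by $\eta/2$. The ideal run, including $w$ and the last answer, is independent of which case occurs. So with probability at least $1/2$ its last answer misses the correct number by at least $\eta/4$.

Altogether, the real run has $\mathrm{Err}>2^{-13}$ with probability at least $1/2-1/6=1/3$. $\square$

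## C Table of notation

| Symbol | Meaning |
|---|---|
| $P$, $\mu$ | joint law of the sample, average of its marginals |
| $n$, $N$ | sample size, effective sample size |
| $\Delta(h,\mathbf X)$ | generalization gap |
| $\rho(f)$ | subgaussian parameter under $\mu$ |
| $f_t$, $Y_t$, $T$ | queries, answers, number of rounds |
| $Q_{\mathbf x}$, $\pi$ | law of the transcript, reference law |
| $J_t$, $I$ | Fisher information of the noise per coordinate, its sum over rounds |
| $\Lambda$, $\kappa$ | potential and its constant |
| $\mathrm{Err}$ | largest error of an answer to a statistical query |
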